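# A Sharp Temperature Threshold for Learning and Computing Logit Equilibria in Two-Channel Spatial Aloha Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial spectrum access game of Chen and Huang, users on an interference graph learn their channels by a Boltzmann rule whose only possible limits are logit equilibria. With Aloha contention on an undirected graph, the game also has an ordinal potential. We ask whether this potential enlarges the range of temperatures in which learning is guaranteed to converge. For two channels, we determine the range exactly and show that it does not.

Let $\beta$ be the temperature multiplied by the largest mean channel throughput. If $\beta\le 2$, learning converges almost surely in every two-channel Aloha game on every directed graph. The condition of Chen and Huang is $\beta<1/(2\Delta)$, where $\Delta$ is the maximum in-degree. For every $\beta_0>2$, we give a 15-user undirected game with $\beta<\beta_0$ in which learning almost surely fails to converge, under nondegenerate estimation noise and polynomially decaying smoothing factors. Finding a logit equilibrium to a constant accuracy depending on $\beta_0$ is PPAD-hard for two-channel Aloha games with $\beta<\beta_0$ on undirected graphs of degree at most seven. This holds even on instances where better responses reach an exact pure Nash equilibrium in linearly many steps. For any number of channels, we prove convergence when $\beta<e/2$ under Aloha or random backoff.

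## I. Introduction

Spatial reuse lets distant secondary users share a licensed channel without harming one another. An interference graph records which users compete, and channel selection becomes a game on that graph. Tekin *et al.* in [2] studied such games on undirected graphs. Chen and Huang in [1] allowed directed graphs and general contention mechanisms.

Two results of [1] motivate this paper. First, an Aloha game on an undirected graph has an ordinal potential, so selfish improvements end at a pure Nash equilibrium. Second, a payoff-based Boltzmann learning algorithm converges on any graph if its temperature $\gamma$ satisfies
$$\beta\triangleq\gamma\max_{n,m}\theta_mB^n_m<\frac1{2\Delta}.\tag{1}$$
Here $\theta_mB_m^n$ is the mean throughput of channel $m$ for user $n$ before contention, and $\Delta$ is the maximum in-degree. As in [1], a larger $\gamma$ means greedier choices. The limit is a logit equilibrium in the sense of McKelvey and Palfrey [3], at which no user can gain more than $(\ln M)/\gamma$ by deviating, where $M$ is the number of channels. Under (1), this bound exceeds every throughput in the network. A larger temperature is therefore desirable.

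One might expect the potential to permit a larger temperature on undirected graphs. In an exact potential game, logit responses increase the expected potential plus an entropy term, and Hofbauer and Sandholm in [4] used this structure to analyze stochastic fictitious play. However, the Aloha potential tracks logarithms of throughputs, whereas learning users average the throughputs themselves.

Convergence under sufficient exploration has been studied widely. Cominetti *et al.* in [5] analyzed the same learning rule under a condition that tightens with the number of players. Bravo in [6] treated a variant and gave examples in which convergence has probability zero. Hussain *et al.* in [7] obtained conditions for Q-learning in network polymatrix games in terms of degrees and adjacency norms. Melo in [8] and Wang in [9] studied uniqueness conditions and spectral thresholds for logit fixed points. Kianercy and Galstyan in [10] described the bifurcations of Boltzmann learning with two players and two actions. To our knowledge, neither the exact threshold for spatial Aloha games nor the complexity of their logit equilibria has been determined.

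Our contributions are the following.

- *Convergence without a degree penalty.* Learning converges in every two-channel Aloha game with $\beta\le2$. For any number of channels, $\beta<e/2$ suffices under Aloha or random backoff, and $\beta<2/\sqrt\Delta$ suffices under any contention mechanism (Theorem 1).
- *Non-convergence in a potential game.* The constant $2$ cannot be increased, even on one fixed undirected graph with 15 users. This result assumes nondegenerate estimation noise and polynomially decaying smoothing factors (Theorem 2).
- *A computational transition at the same point.* If $\beta$ may range up to any fixed constant above $2$, then finding a logit equilibrium to sufficiently small constant accuracy is PPAD-hard for two-channel Aloha games on undirected graphs of bounded degree. In the hard instances, every better response sequence reaches a pure Nash equilibrium in linearly many steps (Theorem 3).

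Thus the smoothed equilibrium that learning seeks can be intractable while an exact equilibrium is easy to find. The coincidence of a uniqueness threshold with a computational one parallels the results of Weitz [11] and Sly [12] for the hard-core model.

The main step is to build one-way influence out of mutual interference. We join two users by two routes whose linear effects cancel in one direction only. This borrows the principle of a microwave isolator [13]. We also use the Pure-Circuit theorem of Deligkas *et al.* [14] and the non-convergence theorem of Pemantle [15]. The proofs are collected in the appendix.

## II. System Model

We use the model of [1], with users $\mathcal N=\{1,\dots,N\}$ and channels $\mathcal M=\{1,\dots,M\}$, where $M\ge2$.

- *Interference graph.* The users that interfere with user $n$ form a set $\mathcal N_n\subseteq\mathcal N\setminus\{n\}$, and $\Delta=\max_n|\mathcal N_n|\ge1$. The graph is undirected if $i\in\mathcal N_n$ implies $n\in\mathcal N_i$. We impose no geometric restriction on it.
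- *Channels.* Channel $m$ is idle with probability $\theta_m>0$. When idle, it offers user $n$ a mean data rate $B^n_m>0$.
- *Channel contention.* If $S\subseteq\mathcal N_n$ is the set of interfering users on its channel, user $n$ obtains the channel with probability $g_n(S)\in[0,1]$. Two mechanisms are of particular interest.
  1. *Aloha.* User $n$ contends with probability $p_n\in(0,1)$, so $g_n(S)=p_n\prod_{i\in S}(1-p_i)$.
  2. *Random backoff.* Users draw independent uniform counters $\lambda_n\in\{1,\dots,\lambda_{\max}\}$, and $g_n(S)=\Pr\{\lambda_n<\lambda_i\ \forall i\in S\}$.

Under a channel selection profile $\boldsymbol a$, the throughput of user $n$ is
$$U_n(\boldsymbol a)=\theta_{a_n}B^n_{a_n}\,g_n(\{i\in\mathcal N_n:a_i=a_n\}).$$

For Aloha on an undirected graph, define
$$\Phi(\boldsymbol a)=-\sum_n\ln(1-p_n)\Big(\ln(\theta_{a_n}B^n_{a_n}p_n)+\tfrac12\sum_{i\in\mathcal N_n:\,a_i=a_n}\ln(1-p_i)\Big).\tag{2}$$
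A unilateral move by user $n$ changes $\Phi$ by $-\ln(1-p_n)$ times the change in $\ln U_n$ [1, Theorem 7 and its proof]. Hence every sequence of strictly improving moves, or *better responses*, is finite.

## III. Distributed Learning and Logit Equilibria

We measure throughputs and perceptions in units of $1/\gamma$. Put $b^n_m=\gamma\theta_mB^n_m$, so that $\beta=\max_{n,m}b^n_m$. Any positive numbers $b^n_m$ can be obtained by choosing the data rates.

In the algorithm of [1], user $n$ keeps a perception $P^n_m(T)$ of each channel. In period $T$, the users independently select channels with probabilities
$$\sigma^n_m(\boldsymbol P)=\frac{e^{P^n_m}}{\sum_{m'}e^{P^n_{m'}}},$$
evaluated at $\boldsymbol P(T)$. They then update
$$P^n_m(T+1)=P^n_m(T)+\mu_T\mathbf 1_{\{a_n(T)=m\}}\big(\gamma U_n(\boldsymbol a(T))+\xi_n(T)-P^n_m(T)\big).\tag{3}$$

The initial perceptions are arbitrary. The smoothing factors $\mu_T\in(0,1]$ satisfy $\sum_T\mu_T=\infty$ and $\sum_T\mu_T^2<\infty$. The estimation noises $\xi_n(T)$ are bounded and have mean zero, with laws depending only on $n$. They are independent of each other and of the randomness used to select channels.

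Let $Q^n_m(\boldsymbol P)$ be the expected value of $\gamma U_n$ when user $n$ selects $m$ and the other users follow $\boldsymbol\sigma(\boldsymbol P)$.

**Definition 1 (Logit Equilibrium).** A perception vector $\boldsymbol P$ is an *$\epsilon$-logit equilibrium* if $\|\boldsymbol P-Q(\boldsymbol P)\|_\infty\le\epsilon$. It is a *logit equilibrium* if this holds with $\epsilon=0$.

We use a standard comparison argument from asynchronous stochastic approximation (cf. [16]). Appendix A supplies the proof.

**Lemma 1.** *Almost surely, for all $n$ and $m$,*
$$\liminf_TQ^n_m(\boldsymbol P(T))\le\liminf_TP^n_m(T)\le\limsup_TP^n_m(T)\le\limsup_TQ^n_m(\boldsymbol P(T)).$$
*In particular, almost surely, if the mixed strategies converge, then $\boldsymbol P(T)$ converges to a logit equilibrium.*

## IV. Convergence of Distributed Learning Below the Threshold

Condition (1) adds up the worst-case effects of the individual neighbors. These worst cases cannot occur together, so we bound the total effect directly.

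Let $S$ contain each $i\in\mathcal N_n$ independently with probability $\pi_i\in(0,1)$, and let $\ell_i=\ln(\pi_i/(1-\pi_i))$. Define the *sensitivity* of user $n$ as
$$I_n(\boldsymbol\pi)=\sum_{i\in\mathcal N_n}\left|\frac{\partial E[g_n(S)]}{\partial\ell_i}\right|.$$

**Lemma 2.** *Every contention mechanism satisfies $I_n(\boldsymbol\pi)\le\sqrt\Delta/4$. Aloha and random backoff satisfy*
$$I_n(\boldsymbol\pi)\le\frac{g_n(\varnothing)}e,\qquad I_n(\boldsymbol\pi)+I_n(\boldsymbol 1-\boldsymbol\pi)\le\frac{g_n(\varnothing)}2 .$$

The proof is in Appendix B. The last inequality is suited to two channels, where a neighbor absent from one channel is present on the other.

**Theorem 1.** *Consider a game on any directed interference graph that satisfies one of the following conditions:*

1. *$\beta<2/\sqrt\Delta$;*
2. *the mechanism is Aloha or random backoff, and $\beta<e/2$;*
3. *the mechanism is Aloha, $M=2$, and $\beta\le2$.*

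*Then the logit equilibrium is unique, and (3) converges to it almost surely. In case 3, for $0<\epsilon<1$, an $\epsilon$-logit equilibrium can be computed with $O(\epsilon^{-1}\ln(4/\epsilon))$ evaluations of $Q$.*

The proof is in Appendix C. At $\beta=2$, the deviation bound $(\ln2)/\gamma$ of [1] is less than $0.35\max_{n,m}\theta_mB_m^n$, however dense the network is. The rest of the paper shows that case 3 is sharp.

## V. Emulating Directed Networks on Undirected Interference Graphs

From now on, all games are two-channel Aloha games on undirected graphs. We show that their logit equilibria can encode the following directed systems.

**Definition 2 (Cubic Network).** A *cubic network* is a finite loopless directed graph in which each vertex meets at most three arcs. Each arc has an integer weight $w_{uv}\in[-4,4]$, and each vertex has an integer bias $h_v\in[-6,6]$. A real vector $\boldsymbol y$ is a *solution with tolerance $t$* if
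$$\Big|y_v^3-\sum_{u\to v}w_{uv}y_u-h_v\Big|\le t\qquad\text{for all }v.$$

### A. Coordinates for Two Channels

Put
$$x_n=\frac{P^n_1-P^n_2}2,\qquad q_n=\frac{p_n}{2-p_n},\qquad\tau_n=q_n\tanh x_n.$$
Then $1-p_n\sigma^n_1=(1-p_n/2)(1-\tau_n)$ and $1-p_n\sigma^n_2=(1-p_n/2)(1+\tau_n)$.

We specify user $n$ by $p_n$ and by three numbers $A_n,c_n,\eta_n$ with $A_n>|c_n+\eta_n|$. Write $\tau^*_n=q_n\tanh c_n$, and set
$$b^n_{1,2}=\frac{A_n\pm(c_n+\eta_n)}{p_n\prod_{l\in\mathcal N_n}(1-p_l/2)(1\mp\tau^*_l)},\tag{4}$$
where the upper signs belong to channel 1. With
$$\Pi_n^\pm=\prod_{l\in\mathcal N_n}\frac{1\pm\tau_l}{1\pm\tau_l^*},$$
we get $Q^n_1=(A_n+c_n+\eta_n)\Pi^-_n$ and $Q^n_2=(A_n-c_n-\eta_n)\Pi^+_n$. Every $\epsilon$-logit equilibrium therefore satisfies $|x_n-F_n(\boldsymbol x)|\le\epsilon$, where
$$F_n(\boldsymbol x)\triangleq\frac{Q^n_1-Q^n_2}2=A_n\frac{\Pi_n^--\Pi_n^+}2+(c_n+\eta_n)\frac{\Pi_n^-+\Pi_n^+}2.\tag{5}$$

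If all $\eta_n$ vanish, then $\boldsymbol P^*=(A_n+c_n,A_n-c_n)_n$ is a logit equilibrium, with $\boldsymbol x=\boldsymbol c$. At this point, for $l\in\mathcal N_n$,
$$\frac{\partial F_n}{\partial x_l}=-k_l(A_n+c_n\tau_l^*),\qquad k_l=\frac{q_l(1-\tanh^2c_l)}{1-(\tau^*_l)^2}.\tag{6}$$
Without the term $c_n\tau^*_l$, this Jacobian could be made symmetric by rescaling its rows. That term is the asymmetry we exploit.

### B. Construction of the Game

Fix $\beta_0>2$. Choose rational $p,p'\in(0,1)$, with $p$ near $1$ and $p'$ near $0$, such that
$$2p^{-2}(1-p'/2)^{-6}<\beta_0.\tag{7}$$
Let $q=p/(2-p)$ and $r=p'/(2-p')$. For a small $\rho>0$, put
$$s=r\tanh\rho,\qquad k=\frac{r(1-\tanh^2\rho)}{1-s^2},\qquad\kappa=\sqrt{\tfrac32r^3\rho^3}.$$
Implied constants and smallness requirements on $\rho$ will depend only on $\beta_0,p,p'$. They never depend on the cubic network.

Given a cubic network, we introduce the following users.

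- *Hubs and leaves.* Each vertex $v$ gives a hub $v$ and an adjacent leaf $v'$. Both contend with probability $p$. We set
$$c_v=c_{v'}=0,\qquad A_{v'}=1/q,\qquad\eta_v=\tfrac23\kappa^3h_v.$$
Every user other than a hub has $\eta_n=0$.

- *Links.* Each arc $u\to v$ of weight $w$ gives three users $i,j,o$, which contend with probability $p'$. They form two undirected paths, $u-i-j-v$ and $u-o-v$. We set
$$c_i=c_j=\rho,\qquad c_o=0,\qquad A_i=(6-w)\rho,\qquad A_j=6\rho.$$
Writing $\hat A_i=A_i+\rho s$, $\hat A_j=A_j+\rho s$ and $D=1-k^2\hat A_i\hat A_j$, we also set
$$A_o=\frac{k^2\hat A_iA_j}{rD}.\tag{8}$$

- *Hub tuning.* Call $kA_i/D+rA_o$ the *feedback* of this link at $u$, and $kA_j/D+rA_o$ its feedback at $v$. For every hub $v$, define $A_v$ by
$$\frac1{qA_v}=1+\big(\text{sum of the feedbacks at }v\big).\tag{9}$$

The resulting graph has maximum degree at most seven. Equation (8) cancels the backward linear effect of each link. Equation (9) places each hub and its leaf at their bifurcation point, where the response to a small input is proportional to its cube root.

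### C. Equilibria of the Constructed Game

Fix the values $x_v$ of all hubs and solve the equations $x_n=F_n(\boldsymbol x)$ of the other users. Let $H_v$ be the value of $F_v$ at this solution, with the term in $\eta_v$ omitted.

**Lemma 3.** *For sufficiently small $\rho$, this solution exists and is unique. If $X\triangleq\max_{\text{hubs }u}|x_u|\le\beta_0$, then*
$$H_v=\tanh\tanh x_v+r^3\rho^3\sum_{u\to v}w_{uv}x_u+O(\rho^4X+\rho^2X^2+\rho X^3).\tag{10}$$

The proof is in Appendix D. Only incoming arcs appear in the sum, although every interference edge is mutual. The next lemma, proved in Appendix E, turns this expansion into a statement about all equilibria.

**Lemma 4.** *For sufficiently small $\rho>0$, the constructed game satisfies $0<b^n_m<\beta_0$ for all $n,m$. In every $\rho\kappa^3$-logit equilibrium, the numbers $y_v=x_v/\kappa$ solve the cubic network with tolerance $1$. If the equilibrium is exact and all biases vanish, they solve it with tolerance $\min\{1,\max_v|y_v|\}$.*

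## VI. Learning and Computation Above the Threshold

### A. Non-Convergence of Distributed Learning

We first apply the construction to a directed triangle with negative weights. The resulting game has exactly one logit equilibrium, and that equilibrium is unstable.

**Theorem 2.** *For every $\beta_0>2$, there is a two-channel Aloha game with $\beta<\beta_0$ on an undirected graph with 15 users that has the following property. Suppose that every estimation noise has positive variance and that $\mu_T=\Theta(T^{-\alpha})$ for some $\alpha\in(1/2,1]$. Then, from any initial perceptions, the mixed strategies generated by (3) almost surely fail to converge. The same holds for all games on this graph with sufficiently close parameters $b^n_m$ and $p_n$.*

The proof is in Appendix F. The theorem covers the choice $\mu_T=1/T$ used in [1], and the graph does not depend on $\beta_0$.

### B. Complexity of Logit Equilibria

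Theorem 2 leaves open whether another algorithm, possibly centralized, could find the equilibrium efficiently. The next theorem rules this out unless all of PPAD can be solved in polynomial time.

**Theorem 3.** *For every $\beta_0>2$, there is a constant $\epsilon>0$ such that finding an $\epsilon$-logit equilibrium is PPAD-hard for two-channel Aloha games with $\beta<\beta_0$ on undirected graphs of maximum degree at most seven. The hard instances take all parameters $b^n_m$ and $p_n$ from a finite set of positive rationals depending only on $\beta_0$. In these instances, every maximal better response sequence ends at a pure Nash equilibrium after $O(N)$ steps.*

The proof is in Appendix G. Together, Theorems 1–3 show that $\beta=2$ is the exact boundary for both guaranteed learning and efficient computation in two-channel Aloha games, the latter assuming that PPAD is intractable. Restricting to undirected graphs does not move this boundary.

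## VII. Conclusion

We have determined the largest temperature at which the learning algorithm of [1] is guaranteed to converge in two-channel Aloha games. Up to that temperature, it converges on every directed graph. Beyond it, the ordinal potential of undirected games prevents neither non-convergence nor PPAD-hardness.

The negative results are worst-case statements. They use widely differing data rates, and the accuracy constant in Theorem 3 is very small. The exact threshold remains open for random backoff and for three or more channels. For Aloha, the best constant valid for all numbers of channels lies between $e/2$ and $2$.

## Appendix

### A. Proof of Lemma 1

Each update is a convex combination of the old perception and a bounded observation. Hence $\boldsymbol P(T)$ stays in a fixed compact set, on which all $\sigma^n_m$ are at least some $\sigma_0>0$. We can write (3) as
$$\boldsymbol P(T+1)=\boldsymbol P(T)+\mu_T\big(V(\boldsymbol P(T))+\boldsymbol\zeta_T\big),\qquad V^n_m=\sigma^n_m(Q^n_m-P^n_m),\tag{11}$$
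where the $\boldsymbol\zeta_T$ are bounded martingale differences.

Since $\sum_T\mu_T^2<\infty$, the tails $\boldsymbol R(T)=\sum_{T'\ge T}\mu_{T'}\boldsymbol\zeta_{T'}$ exist and tend to zero almost surely. Fix a coordinate, suppress its indices, and put $\hat P=P+R$. Then
$$\hat P(T+1)=(1-\mu_T\sigma(T))\,\hat P(T)+\mu_T\sigma(T)\big(Q(\boldsymbol P(T))+R(T)\big).$$
As $\sum_T\mu_T\sigma(T)=\infty$, the weight of any initial segment in this running average tends to zero. The inequalities follow.

If the mixed strategies converge, so does $Q(\boldsymbol P(T))$. Then $\boldsymbol P(T)$ has the same limit, which is a fixed point of $Q$ by continuity. ∎

### B. Proof of Lemma 2

Differentiating the product measure gives
$$\frac{\partial E[g_n(S)]}{\partial\ell_i}=\operatorname{Cov}(g_n(S),\mathbf 1_{\{i\in S\}}).$$
For suitable signs, the Cauchy–Schwarz inequality yields
$$I_n=\operatorname{Cov}\Big(g_n(S),\sum_i\pm\mathbf 1_{\{i\in S\}}\Big)\le\frac12\cdot\frac{\sqrt\Delta}2.$$
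This is the usual argument for the total influence of a monotone Boolean function [17].

For Aloha and random backoff, $g_n(S)=g_n(\varnothing)\Pr\{R\cap S=\varnothing\}$ for a random set $R\subseteq\mathcal N_n$ whose law does not depend on $S$. Under Aloha, $R$ is the set of neighbors that contend. Under backoff, $R=\{i\in\mathcal N_n:\lambda_i\le\lambda_n\}$. Since $\partial\ln(1-\pi_i)/\partial\ell_i=-\pi_i$,
$$I_n(\boldsymbol\pi)=g_n(\varnothing)\,E_R\Big[\sum_{i\in R}\pi_i\prod_{j\in R}(1-\pi_j)\Big].$$

Fix a set $R$ of size $K\ge1$, and let $t$ be the mean of the $\pi_i$ over $R$. By the AM–GM inequality, the bracket is at most $Kt(1-t)^K\le Kte^{-Kt}\le1/e$. This proves the second bound.

For the third bound, it suffices to show that
$$Kt(1-t)^K+K(1-t)t^K\le\tfrac12.$$
Put $z=t(1-t)\le1/4$. For $K=1,2$, the left side equals $2z\le1/2$. For $K=3$, it equals $3z(1-2z)\le3/8$. For $K\ge4$, we may assume $t\le1/2$ by symmetry. The left side is then at most $1/e+K2^{-K-1}\le1/e+1/8<1/2$. ∎

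### C. Proof of Theorem 1

Call a box $\mathcal B=\prod_{n,m}[\underline P^n_m,\overline P^n_m]$ *self-supporting* if
$$\min_{\mathcal B}Q^n_m\le\underline P^n_m\le\overline P^n_m\le\max_{\mathcal B}Q^n_m\qquad\text{for all }n,m.$$
By Lemma 1 and continuity, the box formed by the lower and upper limits of $\boldsymbol P(T)$ is almost surely self-supporting. So is the smallest box containing any two logit equilibria. A self-supporting point is a logit equilibrium. It therefore suffices to show that every self-supporting box is a point. Denote its side lengths by $d^n_m$.

*Cases 1 and 2.* Let $d=\max_{n,m}d^n_m$. The log-odds of $\sigma^i_m$ equal $P^i_m-\ln\sum_{m'\ne m}e^{P^i_{m'}}$, so they vary by at most $2d$ on $\mathcal B$. The mean value theorem in log-odds coordinates gives
$$d\le2\beta d\,\sup_{n,\boldsymbol\pi}I_n(\boldsymbol\pi).$$
By Lemma 2, the coefficient of $d$ on the right is below one. Hence $d=0$.

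*Case 3.* Now $Q$ is a function of the log-odds $\ell_i=P^i_1-P^i_2$. On $\mathcal B$, each $\ell_i$ ranges over an interval $[\underline\ell_i,\overline\ell_i]$ of length $d^i_1+d^i_2$. Every $Q^n_1$ is nonincreasing in $\boldsymbol\ell$, and every $Q^n_2$ is nondecreasing. By Lemma 2,
$$\sum_i\Big(\Big|\frac{\partial Q^n_1}{\partial\ell_i}\Big|+\Big|\frac{\partial Q^n_2}{\partial\ell_i}\Big|\Big)\le\frac{\beta p_n}2\le p_n.\tag{12}$$
Writing $L_n=Q^n_1-Q^n_2$, we obtain
$$d^n_1+d^n_2\le L_n(\underline{\boldsymbol\ell})-L_n(\overline{\boldsymbol\ell})\le p_n\max_i(d^i_1+d^i_2).$$
Since every $p_n<1$, all side lengths vanish.

*Computation.* By (12), both $L$ and $Q$ are $1$-Lipschitz functions of $\boldsymbol\ell$ in the maximum norm. Also $\|L\|_\infty\le2$. Iterate the contraction $(1-\epsilon/4)L$ from $\boldsymbol 0$. After $O(\epsilon^{-1}\ln(4/\epsilon))$ steps, successive iterates differ by at most $\epsilon/2$, so $\|\boldsymbol\ell-L(\boldsymbol\ell)\|_\infty\le\epsilon$. The vector $\boldsymbol P=Q(\boldsymbol\ell)$ has log-odds $L(\boldsymbol\ell)$. Therefore $\|Q(\boldsymbol P)-\boldsymbol P\|_\infty\le\epsilon$. ∎

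### D. Proof of Lemma 3

We set all $\eta_v=0$, since they affect neither $H_v$ nor the equations of the non-hub users. All remaining parameters extend smoothly to $\rho$ in a neighborhood of $0$. Each $H_v$ depends on at most four hub values and has one of finitely many forms. The estimates below are therefore uniform over networks.

*Eliminating leaves and links.* The equation of a leaf is $x_{v'}=-\tanh x_v$. For a link with fixed hub values, the map $(x_i,x_j,x_o)\mapsto(F_i,F_j,F_o)$ and its derivative are $O(\rho)$ on all of $\mathbb R^3$. For small $\rho$, it is a contraction with constant $1/2$. Its unique fixed point is $O(\rho)$ and is smooth in $(\rho,x_u,x_v)$ by the implicit function theorem. Hence $H_v$ is smooth. When all hub values vanish, the solution is $\boldsymbol x=\boldsymbol c$, and $H_v=0$.

*The linear part.* By (6), the differentials at $\boldsymbol c$ for a link $u\to v$ satisfy
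$$dx_i=-qA_i\,dx_u-k\hat A_i\,dx_j,\qquad dx_j=-qA_j\,dx_v-k\hat A_j\,dx_i,\qquad dx_o=-qA_o(dx_u+dx_v).$$
Solving the first two equations gives
$$dx_i=\frac qD\big(-A_i\,dx_u+k\hat A_iA_j\,dx_v\big),\qquad dx_j=\frac qD\big(-A_j\,dx_v+k\hat A_jA_i\,dx_u\big).$$
The link contributes to $dH_u$ the amount
$$-A_u(k\,dx_i+r\,dx_o)=qA_u\Big[\Big(\frac{kA_i}D+rA_o\Big)dx_u+\Big(rA_o-\frac{k^2\hat A_iA_j}D\Big)dx_v\Big].$$
The coefficient of $dx_v$ is zero by (8). The link contributes to $dH_v$ the amount
$$-A_v(k\,dx_j+r\,dx_o)=qA_v\Big[\Big(\frac{kA_j}D+rA_o\Big)dx_v+\frac{k^2}D\big(\hat A_iA_j-\hat A_jA_i\big)dx_u\Big].$$
Here $\hat A_iA_j-\hat A_jA_i=\rho s(A_j-A_i)=w_{uv}\rho^2s$.

The leaf of $v$ contributes $qA_v\,dx_v$. By (9), the total coefficient of $dx_v$ in $dH_v$ is exactly $1$. Each of $qA_v$, $D$, $k/r$ and $s/(r\rho)$ is $1+O(\rho)$. Thus
$$dH_v=dx_v+\sum_{u\to v}\big(r^3\rho^3w_{uv}+O(\rho^4)\big)dx_u.\tag{13}$$

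*The nonlinear part.* We now expand in $\rho$ with the hub values fixed. Since the link variables are $O(\rho)$ and $A_o=O(\rho^2)$, equation (5) gives
$$x_i=\rho-A_i\tau_u+O(\rho^2),\qquad x_j=\rho-A_j\tau_v+O(\rho^2),\qquad x_o=O(\rho^2).$$
Consequently,
$$\frac{1\pm\tau_i}{1\pm s}=1\mp rA_i\tau_u+O(\rho^2),\qquad\frac{1\pm\tau_j}{1\pm s}=1\mp rA_j\tau_v+O(\rho^2).$$
For every hub $v$, it follows that
$$\Pi_v^\pm=(1\pm\tau_{v'})(1\mp\rho C_v\tau_v)+O(\rho^2),\tag{14}$$
where $C_v$ is independent of $\rho$ and of the hub values. Therefore
$$H_v=qA_v\big(\tanh\tanh x_v+\rho C_v\tanh x_v\big)+O(\rho^2).$$

Taylor's theorem in $\rho$ now gives
$$H_v=\tanh\tanh x_v+\rho E_1(x_v)+\rho^2E_2(\rho,\boldsymbol x),$$
where $E_1$ and $E_2$ are smooth and $E_1$ is odd. After their constant and linear parts are removed, the last two terms are $O(\rho X^3)$ and $O(\rho^2X^2)$, respectively. The constant part of $H_v$ is zero, and its linear part is (13). This proves (10). ∎

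### E. Proof of Lemma 4

For small $\rho>0$, every user has $A_n>|c_n+\eta_n|$, so all $b^n_m$ are positive. As $\rho\to0$, formula (4) tends to $0$ for link users and equals $2/p^2$ for leaves. For a hub that meets $K\le3$ arcs, it tends to $2p^{-2}(1-p'/2)^{-2K}$. By (7), all $b^n_m<\beta_0$ when $\rho$ is small.

Consider an $\epsilon$-logit equilibrium with $\epsilon\le\rho\kappa^3\le1$. Since $0\le Q^n_m\le\beta_0$, all $|x_n|\le\beta_0$. Each leaf is within $\epsilon$ of its exact response to the hubs. By the contraction property in Appendix D, each link user is within $2\epsilon$ of its exact response. The function $F_v$ has a bounded Lipschitz constant, and at the exact responses (14) gives $(\Pi_v^-+\Pi_v^+)/2=1+O(\rho)$. Hence
$$x_v=H_v+\eta_v(1+O(\rho))+O(\epsilon).\tag{15}$$

Write $x-\tanh\tanh x=\tfrac23x^3\psi(x)$. The function $\psi$ is continuous and positive, with $\psi(x)=1+O(x^2)$. Let $\psi_0>0$ be its minimum on $[-\beta_0,\beta_0]$, and put $Y=\max_v|y_v|$.

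Substitute (10) into (15) and divide by $\tfrac23\kappa^3=r^3\rho^3\kappa$. Since $\kappa=\Theta(\rho^{3/2})$,
$$\psi(x_v)y_v^3=\sum_{u\to v}w_{uv}y_u+h_v+O\big(\rho Y+\sqrt\rho\,Y^2+\rho Y^3+\rho|h_v|+\epsilon/\kappa^3\big).\tag{16}$$
At a hub with $|y_v|=Y$, this implies
$$\psi_0Y^3\le12Y+6+O(\sqrt\rho)(1+Y^3).$$
Thus $Y=O(1)$ for small $\rho$. It follows that $\psi(x_v)y_v^3=y_v^3+O(\rho^3Y)$, and (16) becomes
$$\Big|y_v^3-\sum_{u\to v}w_{uv}y_u-h_v\Big|=O\big(\sqrt\rho\,Y+\rho|h_v|+\epsilon/\kappa^3\big).$$
For small $\rho$, the right side is at most $1$. It is also at most $Y$ when $\epsilon=0$ and all biases vanish. ∎

### F. Proof of Theorem 2

Take the cubic network on $\mathbb Z_3$ with arcs $v-1\to v$, weights $-2$ and zero biases. The constructed game has three hubs, three leaves and nine link users. Let $\rho$ be sufficiently small.

*Uniqueness.* At a logit equilibrium, Lemma 4 gives
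$$|y_v^3+2y_{v-1}|\le\min\{1,Y\},\qquad Y=\max_v|y_v|.$$
Suppose that $Y>0$, and choose $v$ with $|y_{v-1}|=Y$. Then $Y^3\ge|y_v|^3\ge Y$, so $Y\ge1$. Along any arc, $y_{v-1}\ge1$ forces $y_v\le-1$, and $y_{v-1}\le-1$ forces $y_v\ge1$. Going around the triangle gives a contradiction.

Hence all hub values vanish. By the uniqueness in Lemma 3, $\boldsymbol x=\boldsymbol c$. The only logit equilibrium is therefore $\boldsymbol P^*$.

*Instability.* The Jacobian of the field $V$ in (11) at $\boldsymbol P^*$ is
$$\mathcal J=\operatorname{diag}(\boldsymbol\sigma^*)\big(Q'(\boldsymbol P^*)-\mathrm{Id}\big).$$
Recall that $Q$ depends on $\boldsymbol P$ only through $\boldsymbol x$. For complex $z$ near $0$, define
$$J_{nl}(z,\rho)=\frac12\left(\frac{\partial Q^n_1/\partial x_l}{1+z/\sigma^{n*}_1}-\frac{\partial Q^n_2/\partial x_l}{1+z/\sigma^{n*}_2}\right),$$
with derivatives taken at $\boldsymbol c$. Suppose that $J(z,\rho)\boldsymbol f=\boldsymbol f\ne\boldsymbol 0$, and put
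$$\hat f^n_m=\frac1{1+z/\sigma^{n*}_m}\sum_l\frac{\partial Q^n_m}{\partial x_l}f_l .$$
Then $(\hat f^n_1-\hat f^n_2)/2=f_n$, so $\hat{\boldsymbol f}\ne\boldsymbol0$ and $\mathcal J\hat{\boldsymbol f}=z\hat{\boldsymbol f}$. Every such $z$ is thus an eigenvalue of $\mathcal J$.

Let $\omega$ be a cube root of unity, and prescribe $f_v=\omega^v$ at the hubs. The block of $J$ indexed by non-hub users vanishes at $\rho=0$. Near $(z,\rho)=(0,0)$, the non-hub rows of $J\boldsymbol f=\boldsymbol f$ therefore determine the remaining coordinates uniquely.

By this uniqueness and rotational symmetry, the residual $(J\boldsymbol f-\boldsymbol f)_v$ at hub $v$ has the form $\chi(z,\rho)\omega^v$. The function $\chi$ is smooth, and holomorphic in $z$. At $\rho=0$, the link coordinates vanish and $f_{v'}=-f_v/(1+2z)$. At $z=0$, the matrix $J$ is the Jacobian (6), so (13) applies. We obtain
$$\chi(z,0)=(1+2z)^{-2}-1,\qquad\chi(0,\rho)=-2r^3\rho^3\omega^{-1}+O(\rho^4).$$
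Since $\partial_z\chi(0,0)=-4$, the implicit function theorem gives a zero
$$z_\omega=-\tfrac12r^3\rho^3\omega^{-1}(1+o(1))\qquad(\rho\to0).$$
Its real part is positive for the two nonreal values of $\omega$ and negative for $\omega=1$.

At $\rho=0$, the nonzero eigenvalues of $Q'$ are those of $F'$, namely $1$ and $-1$, each with multiplicity three. Hence $\mathcal J$ then has the eigenvalue $0$ with multiplicity three, and its other eigenvalues are $-1/2$ and $-1$. For small $\rho>0$, the three distinct numbers $z_\omega$ account for all eigenvalues near $0$. So $\boldsymbol P^*$ is hyperbolic and linearly unstable.

*Robustness.* Under a small perturbation of the parameters, all logit equilibria lie near $\boldsymbol P^*$, by compactness and uniqueness. Since $\mathcal J$ is invertible, exactly one lies there. It remains hyperbolic and unstable by continuity of eigenvalues.

*Non-convergence.* We use the following form of [15, Theorem 1]. Consider a recursion (11) with $V$ smooth, $\mu_T=\Theta(T^{-\alpha})$ for some $\alpha\in(1/2,1]$, and bounded martingale differences $\boldsymbol\zeta_T$. Assume that the conditional expectation of $(\boldsymbol\vartheta\cdot\boldsymbol\zeta_T)^+$ given the past is bounded below by a positive constant, uniformly over $T$ and unit vectors $\boldsymbol\vartheta$. Then convergence to a given linearly unstable zero of $V$ has probability zero.

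Only the last assumption needs checking. Conditioning further on $\boldsymbol a(T)$ shows that the variance of $\boldsymbol\vartheta\cdot\boldsymbol\zeta_T$ given the past is at least
$$\sum_{n,m}\sigma^n_m(\vartheta^n_m)^2\operatorname{Var}\xi_n\ge\sigma_0\min_n\operatorname{Var}\xi_n>0.$$
A mean-zero variable $W$ with $|W|\le C$ satisfies $E[W^+]=E|W|/2\ge E[W^2]/(2C)$, so the assumption holds.

Thus $\Pr\{\boldsymbol P(T)\to\boldsymbol P^*\}=0$. By Lemma 1 and uniqueness, the mixed strategies converge with probability zero. The same argument applies to the perturbed games. ∎

### G. Proof of Theorem 3

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
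- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [14, Theorem 2.1].

*From circuits to cubic networks.* Create a *main vertex* for each node. If the node is an input of $K\ge1$ gates, add an arc from its main vertex to the root of a binary out-tree with $K$ terminal vertices. Assign one terminal to each of these gates. We call the tree vertices *buffers*. Each buffer has bias $0$ and one incoming arc, of weight $2$. The gates are implemented as follows.

- The main vertex of a NOR output has bias $-6$. It receives an arc of weight $-4$ from each of the two assigned terminals.
- The main vertices of the two PURIFY outputs have biases $2$ and $-2$. Each receives an arc of weight $4$ from the assigned terminal.

This is a cubic network of linear size. Let $\boldsymbol y$ be a solution with tolerance $1$. Let $Y_b$ and $Y_m$ be the largest values of $|y_v|$ over buffers and main vertices, respectively. Then
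$$Y_m^3\le8Y_b+7,\qquad Y_b^3\le2\max\{Y_b,Y_m\}+1.$$
If $Y_b>2$, the first inequality gives $Y_m<\tfrac32Y_b$. The second then gives $Y_b^3\le3Y_b+1<4Y_b$, a contradiction. Hence $Y_b\le2$.

Give a node the value $1$ if its main vertex has $y_v\ge1$, the value $0$ if $y_v\le-1$, and the value $\bot$ otherwise. Each of the inequalities $y\ge1$ and $y\le-1$ passes from a main vertex to all of its buffers. We now check the gates.

- If both inputs of a NOR gate are $0$, its output has $y^3\ge8-6-1=1$. If one input is $1$, its output has $y^3\le-4+8-6+1=-1$.
- Let $t$ be the value at the terminal assigned to a PURIFY gate. If $t\ge1$, both outputs have $y^3\ge4-2-1=1$. The case $t\le-1$ is symmetric. In general, $t\ge0$ gives $y\ge1$ at the output with bias $2$, and $t\le0$ gives $y\le-1$ at the other output.

The assignment therefore solves the circuit.

*From cubic networks to games.* Fix $\rho$ as in Lemma 4, and fix a rational $\epsilon$ with $0<\epsilon\le\rho\kappa^3/2$. The numbers (4) lie in a finite set that does not depend on the network. Replace each of them, once and for all, by a rational in $(0,\beta_0)$ within distance $\epsilon$. This changes $Q$ by at most $\epsilon$ everywhere.

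An $\epsilon$-logit equilibrium of the rational game is thus a $\rho\kappa^3$-logit equilibrium of the original game. By Lemma 4, it yields a solution of the circuit. We may take $\rho$ rational, so that $\kappa^2$ is rational and the comparisons of $x_v$ with $\pm\kappa$ can be made exactly. The reduction runs in polynomial time.

*Better responses.* The degrees are bounded, and the parameters come from a fixed finite set. Hence the change in the potential (2) under a unilateral move takes only finitely many values, independently of the instance. Each better response therefore raises $\Phi$ by at least a fixed positive amount. Since $\max\Phi-\min\Phi=O(N)$, every better response sequence has length $O(N)$. ∎
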